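\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage[numbers]{natbib}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\diag}{diag}

\title{Optimal Exponents for the Curse of Dimensionality\\ in Input-dependent Randomized Smoothing}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\emph{Randomized smoothing} turns the confidence of a classifier under noise into a robustness certificate, and it is tempting to let the noise scale depend on the input. Jeong et al.\ (2021) showed that, for i.i.d.\ noise with a finite fourth moment, a change of scale reduces the worst-case confidence to $O(1/d)$ in dimension $d$. In this paper, we show that the decay is exponential and find its exponent. For independent coordinates, we give a closed-form exponent that is optimal for every kurtosis bound and every pair of scales when the shape of the noise may also change. For a fixed shape, we identify the exact exponent without any moment assumption. We then drop independence: any two \emph{log-concave} noise laws obey an exponential bound that depends only on their covariances, with an optimal constant. If one law is a rescaling of the other, Laplace noise gives exactly the largest worst-case confidence, in every dimension.
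\end{abstract}

\section{Introduction}
\label{s:intro}

\emph{Randomized smoothing} \cite{lecuyer,cohen} certifies a prediction by arguing that noisy copies of two nearby inputs have similar laws, so that a class which is very likely under one law must remain likely under the other. The noise scale governs the trade-off between accuracy and robustness, and the best scale differs between inputs. This has led to proposals that choose the scale, or a whole covariance matrix, separately for each input \cite{alfarra,ancer}.

\citet[Theorem~1]{smoothmix} identified an obstacle to this approach. Suppose that the noise has i.i.d.\ coordinates with zero mean, unit variance and a finite fourth moment, and that two inputs at distance at most $\varepsilon\le1/2$ use scales $\sigma\ne\tau$. Then confidence $p$ at the first input guarantees confidence at most $C/d$ at the second. For isotropic Gaussian noise, \citet{sukenik} computed the guarantee exactly and deduced that $\tau/\sigma$ must be $1+O(d^{-1/2})$. To our knowledge, $C/d$ has remained the best bound stated for general noise.

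This leaves the designer some hope. Many non-Gaussian smoothing measures are in use \cite{yang}, several of them have dependent coordinates, and the shape of the noise could vary along with its scale. We ask how much these freedoms can gain.

\textbf{Contribution. }
In this paper, we replace $C/d$ by exponential bounds and show in what sense they are optimal.
\begin{itemize}
\item For independent coordinates with fourth moments at most $\kappa$, the guarantee is at most $\exp(-E_\kappa d+O(\sqrt d))$, even if the two inputs use different noise shapes. The exponent $E_\kappa$ is explicit, and it is attained for all $\kappa,\sigma,\tau$ (Theorem~\ref{thm:indep}).
\item For i.i.d.\ noise of a fixed shape, we find the exact exponent, with no moment assumption and for distances up to $o(\sqrt d)$ (Theorem~\ref{thm:exact}). In the setting of \cite{smoothmix}, the optimal exponent is asymptotic to $E_\kappa$ as $\tau/\sigma$ tends to $0$, $1$ or $\infty$ (Proposition~\ref{prop:same}).
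\item For two arbitrary log-concave laws, we prove an exponential bound in terms of their covariance matrices alone (Theorem~\ref{thm:lc}). This is our main technical result. For a fixed log-concave shape, we find the best possible guarantee exactly, for every $d$ and $p$ (Theorem~\ref{thm:gamma}).
\end{itemize}
As an example, take $d=3072$, $\kappa=3$, $p=0.999$, $\sigma=\varepsilon=1/2$ and $\tau=1$. The constant given in \cite{smoothmix} yields a bound of about $0.29$, whereas Theorem~\ref{thm:indep} yields a bound below $e^{-500}$.

Our proofs build on the two-point extremal principle of \citet{ns,nishiyama} and on a moment-map inequality of \citet{letwin}. Appendix~\ref{ap:related} explains what we take from these and other works.

\section{Preliminaries}
\label{s:prelim}

Let $P$ and $Q$ be the laws of the noisy copies of two inputs $x,x'\in\R^d$. We write random vectors in place of their laws when convenient. Throughout, $p\in(0,1)$, the scales $\sigma,\tau>0$ are distinct, and
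\[
L:=\log\frac1{1-p},\qquad \phi(t):=t-1-\log t .
\]

\textbf{Worst-case confidence. }
A base classifier enters only through the set $U$ on which it predicts a given class. If the confidence at $x$ is at least $p$, the best guarantee at $x'$ is
\begin{equation}
W_p(P,Q):=\inf\{Q(U): U\subset\R^d\text{ Borel},\ P(U)\ge p\}.
\end{equation}
The prediction cannot be certified at $x'$ if $W_p<1/2$. The theorem of \cite{smoothmix} bounds $W_p(x+\sigma\delta,x'+\tau\delta)$ by $C/d$.\footnote{The constraint is written as $P(U)=p$ in \cite{smoothmix}. This gives the same value if $P$ has no atoms, or if the classifier may be randomized. Otherwise the equality can be infeasible, so we use the inequality.}

\textbf{Divergences. }
Let $g_0,g_1$ be densities of $P,Q$ with respect to a common measure. We use the relative entropy $D(P\|Q):=\int g_0\log(g_0/g_1)$ and the \emph{affinity}
\[
Z_\alpha(P,Q):=\int g_0^{1-\alpha}g_1^\alpha,\qquad \alpha\in(0,1).
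\]
\emph{Stein's lemma} \cite{pw} states that if $D(\mu\|\nu)<\infty$, then for every $p$,
\begin{equation}
\label{eq:stein}
\lim_{d\to\infty}-\tfrac1d\log W_p(\mu^{\otimes d},\nu^{\otimes d})=D(\mu\|\nu).
\end{equation}
Our non-asymptotic bounds have the following form, for some $E\ge0$ and $b\ge1$:
\begin{equation}
\mathcal B(E,b):=\exp\big(-E+2\sqrt{bLE}-L\big)\ \text{ if }E>L,\qquad \mathcal B(E,b):=1\ \text{ otherwise}.
\end{equation}

\section{Main results}
\label{s:results}

\subsection{Optimal exponents for independent noise}
\label{ss:indep}

Fix $\kappa>1$, and let $u_-<u_+$ be the roots of
\begin{equation}
\label{eq:roots}
u^2-\kappa(\sigma^2+\tau^2)u+\kappa\sigma^2\tau^2=0 .
\end{equation}
The left side is positive at $0$ and negative at $\sigma^2$ and $\tau^2$. Hence $u_->0$ and $\sigma^2,\tau^2\in(u_-,u_+)$. Define
\begin{equation}
q_\sigma:=\frac{\sigma^2-u_-}{u_+-u_-},\quad q_\tau:=\frac{\tau^2-u_-}{u_+-u_-},\quad
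E_\kappa:=q_\sigma\log\frac{q_\sigma}{q_\tau}+(1-q_\sigma)\log\frac{1-q_\sigma}{1-q_\tau}>0 .
\end{equation}

\begin{theorem}
\label{thm:indep}
Let each of $\delta,\delta'\in\R^d$ have independent coordinates with zero mean, unit variance and fourth moment at most $\kappa$. If $\|x-x'\|_2\le\varepsilon$, then
\[
W_p(x+\sigma\delta,\,x'+\tau\delta')\le\mathcal B(d_\varepsilon E_\kappa,b)=\exp\big(-E_\kappa d+O(\sqrt d)\big),
\]
where
\[
d_\varepsilon:=d\Big(1+\frac{2\varepsilon}{\max\{\sigma,\tau\}\sqrt{(\kappa-1)d}}\Big)^{-2},\qquad
b:=1+\log\max\Big\{\frac{q_\sigma}{q_\tau},\frac{1-q_\sigma}{1-q_\tau}\Big\}.
\]
Conversely, for all $\kappa,\sigma,\tau$ there are such $\delta,\delta'$, each with i.i.d.\ coordinates, for which $W_p(\sigma\delta,\tau\delta')=\exp(-E_\kappa d+o(d))$.
\end{theorem}

The bound depends on $p$ only through $L$, so it stays exponentially small when $1-p=e^{-o(d)}$. Raising the certified confidence with more Monte Carlo samples therefore does not help, short of exponentially many.

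When the shape of the noise is fixed, moments are not needed at all. The next result is a version of \eqref{eq:stein} that is uniform in the shift and in the noise law.

\begin{theorem}
\label{thm:exact}
Let $\mathcal M$ be a nonempty, weakly compact set of laws on $\R$, and let $\varepsilon_d=o(\sqrt d)$. Writing $r\sim\mu$ and $\delta\sim\mu^{\otimes d}$, we have
\[
\lim_{d\to\infty}-\frac1d\log\ \sup_{\mu\in\mathcal M}\ \sup_{\|x-x'\|_2\le\varepsilon_d}W_p(x+\sigma\delta,\,x'+\tau\delta)
=\min_{\mu\in\mathcal M}D(\sigma r\|\tau r)\in[0,\infty].
\]
The limit is positive unless $\mathcal M$ contains the point mass at $0$.
\end{theorem}

Taking $\mathcal M=\{\mu\}$ shows that every nonzero i.i.d.\ noise suffers from an exponential curse, including Cauchy noise.

\subsection{Dependent noise with an input-dependent shape}
\label{ss:lc}

We call a law on $\R^d$ \emph{log-concave} if it has a log-concave Lebesgue density. Examples are all nondegenerate Gaussians, the uniform law on any convex body, and densities proportional to $\exp(-\|y\|^k)$ for any norm and $k\ge1$. The next theorem assumes no relation between $P$ and $Q$.

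\begin{theorem}
\label{thm:lc}
Let $P,Q$ be log-concave laws on $\R^d$ with arbitrary means and with covariances $\Sigma_P,\Sigma_Q$. Let $\rho_1,\dots,\rho_d$ be the square roots of the eigenvalues of $\Sigma_Q^{-1}\Sigma_P$, and let $\mathcal I$ be either $\{i:\rho_i<1\}$ or $\{i:\rho_i>1\}$. Then, for all $\alpha\in(0,1)$,
\begin{equation}
\label{eq:affinity}
Z_\alpha(P,Q)\le\prod_{i\in\mathcal I}\Big(\frac{\rho_i^\alpha}{1-\alpha+\alpha\rho_i}\Big)^{1/2}.
\end{equation}
Consequently, with $b:=\max(\{1\}\cup\{\rho_i:i\in\mathcal I\})$,
\begin{equation}
\label{eq:lcW}
W_p(P,Q)\le\mathcal B\Big(\frac12\sum_{i\in\mathcal I}\phi(\rho_i),\,b\Big).
\end{equation}
Moreover, $W_p(P,Q)\ge1/2$ is possible only if
\begin{equation}
\label{eq:budget}
\sum_{i=1}^d\phi\big(\min\{\rho_i,1/\rho_i\}\big)\le4\big(\sqrt L+\sqrt{\log2}\big)^2 .
\end{equation}
\end{theorem}

For $\Sigma_P=\sigma^2I$ and $\Sigma_Q=\tau^2I$, the bound \eqref{eq:lcW} is $\exp(-\frac d2\phi(\sigma/\tau)+O(\sqrt d))$. For anisotropic designs, \eqref{eq:budget} is a budget shared by all directions. For instance, only $O(1+L)$ directions can have their scale doubled or halved, however large $d$ is.

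The case $\tau>\sigma$ is in essence a small-ball estimate, and its leading constant for $\tau$ near $\sigma$ already appears in the work of \citet{bm}. What is new, to our knowledge, is the case $\tau<\sigma$ and the inequality \eqref{eq:affinity}. Both use the log-concavity of $P$ and $Q$ together.

If the two laws have the same shape, we can solve the problem exactly. Let $G_d$ be the distribution function of the Gamma law with shape $d$ and scale $1$.

\begin{theorem}
\label{thm:gamma}
Let $\delta\in\R^d$ be log-concave, let $A,A'$ be invertible matrices, and put $\rho:=|\det A/\det A'|^{1/d}$. Then, for all $x,x'\in\R^d$,
\[
W_p(x+A\delta,\,x'+A'\delta)\le
\begin{cases}
G_d\big(\rho\,G_d^{-1}(p)\big)&\text{if }\rho\le1,\\
1-G_d\big(\rho\,G_d^{-1}(1-p)\big)&\text{if }\rho\ge1.
\end{cases}
\]
Equality holds if $\delta$ has i.i.d.\ centered Laplace coordinates, $x=x'$, $A=\sigma I$ and $A'=\tau I$.
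\end{theorem}

By \eqref{eq:stein} applied to the Laplace law, this bound is $\exp(-d\phi(\rho)+o(d))$. Comparing with Theorem~\ref{thm:lc}, an input-dependent shape can at most halve the best exponent for isotropic log-concave noise.

\section{Tightness of the bounds}
\label{s:tight}

\textbf{Effect of a common shape. }
The laws with zero mean, unit variance and fourth moment at most $\kappa$ form a weakly compact set, by tightness, uniform integrability of $r^2$ and Fatou's lemma. Let $E_\kappa^*$ be the limit in Theorem~\ref{thm:exact} for this set. It is the optimal exponent under the hypotheses of \cite{smoothmix}, where $\delta'=\delta$.

\begin{proposition}
\label{prop:same}
With $h:=\log(\tau/\sigma)$, we have $E_\kappa\le E_\kappa^*\le\big(1+\frac{\kappa}{\kappa-1}\sinh^2h\big)E_\kappa$. For fixed $\kappa$, the ratio $E_\kappa^*/E_\kappa$ also tends to $1$ as $h\to\pm\infty$.
\end{proposition}

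For $\kappa=3$ and $\tau=1.1\sigma$, the two exponents differ by less than $1.4\%$.

\textbf{The constant $1/2$ in Theorem~\ref{thm:lc}. }
For $s\ge0$, let $\mu_s$ be the log-concave law with density proportional to $e^{-y-s(y-1)^2}$ on $(0,\infty)$. Under $\mu_0$, the variable $(y-1)^2$ has mean $1$, variance $8$ and finite moments of all orders. Expanding as $s\downarrow0$, we find that $\mu_s$ has variance $1-8s+O(s^2)$, and that $D(\mu_s\|\mu_0)$ and $D(\mu_0\|\mu_s)$ both equal $4s^2+O(s^3)$. Take $P,Q$ to be $\mu_0^{\otimes d}$ and $\mu_s^{\otimes d}$, in either order. Then $\frac12\phi(\rho_i)=4s^2+O(s^3)$ as well. By \eqref{eq:stein}, the constant $1/2$ cannot be increased for either choice of $\mathcal I$.

\textbf{Effect of the assumptions. }
The argument of \cite{smoothmix} rests on the bound $\Var\|\delta\|_2^2=O(d)$, which alone cannot give more than $1/d$. Indeed, let $\delta$ be a standard Gaussian vector that is independently multiplied by $\sigma/\tau$ with probability $1/d$. Then $\Var\|\delta\|_2^2=O(d)$. For $x=x'=0$ and $\gamma:=\mathcal N(0,\sigma^2I)$, every $U$ satisfies $P(U)\le\gamma(U)+1/d$ and $Q(U)\ge\gamma(U)/d$. Hence $W_p\ge(p-1/d)/d$.

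\section{Discussion and conclusion}
\label{s:conclusion}

A fixed change of noise scale makes the worst-case confidence exponentially small in the dimension. Heavy tails do not prevent this for i.i.d.\ noise, and neither dependence nor a change of shape prevents it for log-concave noise.

\textbf{Broader impact. }
The results can serve as a check on claimed certificates. If a log-concave scheme violates \eqref{eq:budget} within its claimed radius, that radius cannot follow from the confidence $p$ alone.

\textbf{Limitation. }
We have a variational formula and two-sided bounds for $E_\kappa^*$, but no closed form. The constant in Theorem~\ref{thm:lc} is shown to be optimal only as $\tau/\sigma\to1$, using laws with different means. For a fixed ratio, the optimal exponent is determined within a factor of two. Finally, our bounds concern the worst base classifier consistent with $p$. They do not rule out certificates that use more information, or scales that are certifiably constant near each input \cite{dual}.

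\appendix

\section{Proofs for independent noise}
\label{ap:indep}

Let $P^*$ and $Q^*$ be the laws on $\{u_-,u_+\}$ that give $u_+$ the probabilities $q_\sigma$ and $q_\tau$. Their means are $\sigma^2$ and $\tau^2$, and $D(P^*\|Q^*)=E_\kappa$. Taking expectations in \eqref{eq:roots} shows that their second moments are $\kappa\sigma^4$ and $\kappa\tau^4$. We write $\Delta:=\tau^2-\sigma^2$, and $\xi$ denotes an independent uniform sign.

\subsection{Proof of Theorem~\ref{thm:indep}}

We use two lemmas. The first is a Chernoff bound, and the second treats a single coordinate.

\begin{lemma}
\label{lem:chernoff}
Let $E\ge0$ and $b\ge1$. If $Z_\alpha(P,Q)\le e^{-\alpha(1-b\alpha)E}$ for all $\alpha\in(0,1)$, then $W_p(P,Q)\le\mathcal B(E,b)$.
\end{lemma}

\begin{lemma}
\label{lem:coordinate}
Let $r,r'$ have zero mean, unit variance and fourth moments at most $\kappa$. For $z\in\R$, put $\eta(z):=2|z|/(\max\{\sigma,\tau\}\sqrt{\kappa-1})$. Then, with $b$ as in Theorem~\ref{thm:indep},
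\[
1-Z_\alpha(\sigma r,\,z+\tau r')\ge(1+\eta(z))^{-2}\,\alpha(1-b\alpha)_+\,E_\kappa .
\]
\end{lemma}

Let $z:=x'-x$. Since $\frac1d\sum_i|z_i|\le\varepsilon/\sqrt d$ and $t\mapsto(1+t)^{-2}$ is convex and decreasing, we have $\sum_i(1+\eta(z_i))^{-2}\ge d_\varepsilon$. The affinity is multiplicative over independent coordinates, so Lemma~\ref{lem:coordinate} and $t\le e^{t-1}$ give
\[
Z_\alpha(x+\sigma\delta,\,x'+\tau\delta')\le\exp\big(-\alpha(1-b\alpha)_+\,d_\varepsilon E_\kappa\big).
\]
Lemma~\ref{lem:chernoff} now gives the upper bound.

For the converse, take $r:=\xi\sqrt Y/\sigma$ with $Y\sim P^*$, and $r':=\xi\sqrt{Y'}/\tau$ with $Y'\sim Q^*$. Both have zero mean, unit variance and fourth moment $\kappa$. Also $D(\sigma r\|\tau r')=E_\kappa$, so \eqref{eq:stein} finishes the proof. \qed

\subsection{Proof of Lemma~\ref{lem:chernoff}}

We may assume $E>L$. Put $\alpha:=\sqrt{L/(bE)}\in(0,1)$, $k:=\alpha(1-b\alpha)E$, $t:=e^{(L-k)/\alpha}$ and $U:=\{g_1\le tg_0\}$. Outside $U$ we have $g_0\le t^{-\alpha}g_0^{1-\alpha}g_1^\alpha$, so $P(U^c)\le t^{-\alpha}e^{-k}=1-p$. On $U$ we have $g_1\le t^{1-\alpha}g_0^{1-\alpha}g_1^\alpha$, so
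\[
Q(U)\le t^{1-\alpha}e^{-k}=\exp(-E+b\alpha E+L/\alpha-L)=\mathcal B(E,b).
\]
This proves the lemma. \qed

\subsection{Proof of Lemma~\ref{lem:coordinate}}

We follow the method of \cite{ns,nishiyama}. Start from $t^\alpha=\frac{\sin\pi\alpha}{\pi}\int_0^\infty\frac{t}{t+u}u^{\alpha-1}du$. Subtracting each side from its tangent line at $t=1$ and substituting $u=(1-s)/s$ gives
\[
1-\alpha+\alpha t-t^\alpha=\int_0^1w_\alpha(s)\frac{(t-1)^2}{1-s+st}\,ds,\qquad
w_\alpha(s):=\frac{\sin\pi\alpha}{\pi}s^{1-\alpha}(1-s)^\alpha .
\]
Hence any two laws $P,Q$ satisfy
\begin{equation}
\label{eq:mixture}
1-Z_\alpha(P,Q)=\int_0^1w_\alpha(s)J_s(P,Q)\,ds,\qquad J_s(P,Q):=\int\frac{(g_1-g_0)^2}{g_s},
\end{equation}
where $g_s:=(1-s)g_0+sg_1$. Points where $g_0$ or $g_1$ vanishes are covered by the identities $\int_0^1w_\alpha(s)\frac{ds}s=\alpha$ and $\int_0^1w_\alpha(s)\frac{ds}{1-s}=1-\alpha$.

Let $T$ be a statistic with variances $V_0,V_1$ under $P,Q$, and suppose $\Delta_T:=\E_QT-\E_PT\ne0$. Its variance under $g_s$ is $(1-s)V_0+sV_1+s(1-s)\Delta_T^2$. Applying the Cauchy--Schwarz inequality to $\Delta_T=\int(T-\E_{g_s}T)(g_1-g_0)$, we obtain
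\begin{equation}
\label{eq:hcr}
\frac1{J_s(P,Q)}\le\frac{(1-s)V_0+sV_1}{\Delta_T^2}+s(1-s).
\end{equation}
On a two-point space this is an equality, since all functions with mean zero under $g_s$ are proportional. Taking $T(u)=u$ therefore gives
\begin{equation}
\label{eq:twopoint}
\frac1{J_s(P^*,Q^*)}=\frac{(\kappa-1)\big((1-s)\sigma^4+s\tau^4\big)}{\Delta^2}+s(1-s).
\end{equation}

Now let $P,Q$ be the laws of $\sigma r$ and $z+\tau r'$. Suppose first that $\sigma<\tau$, and take $T(y):=y^2$. Then $\Delta_T=\Delta+z^2$ and $V_0\le(\kappa-1)\sigma^4$. The triangle inequality in $L^2$ gives $\sqrt{V_1}\le\sqrt{\kappa-1}\,\tau^2+2\tau|z|$. If $\sigma>\tau$, take $T(y):=(y-z)^2$ and exchange the roles of the two laws. In both cases, with $\eta:=\eta(z)$,
\[
|\Delta_T|\ge|\Delta|,\qquad V_0\le(1+\eta)^2(\kappa-1)\sigma^4,\qquad V_1\le(1+\eta)^2(\kappa-1)\tau^4 .
\]
By \eqref{eq:hcr} and \eqref{eq:twopoint}, $J_s(P,Q)\ge(1+\eta)^{-2}J_s(P^*,Q^*)$. With $\ell:=dQ^*/dP^*$, the identity \eqref{eq:mixture} then yields
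\[
(1+\eta)^2\big(1-Z_\alpha(P,Q)\big)\ge1-Z_\alpha(P^*,Q^*)=\E_{P^*}[1-\alpha+\alpha\ell-\ell^\alpha].
\]
The functions $1-\alpha+\alpha t-t^\alpha$ and $\phi(t)$ vanish at $t=1$ together with their first derivatives. For $t\ge e^{1-b}$, the ratio of their second derivatives is
\[
\alpha(1-\alpha)t^\alpha\ge\alpha(1-\alpha)e^{-\alpha(b-1)}\ge\alpha(1-b\alpha)_+ .
\]
Since $\ell\ge e^{1-b}$, the last expectation is at least $\alpha(1-b\alpha)_+\E_{P^*}\phi(\ell)$. Finally, $\E_{P^*}\phi(\ell)=E_\kappa$. \qed

\subsection{Proof of Theorem~\ref{thm:exact}}

The Donsker--Varadhan formula \cite[Lemma~1.4.3]{de} states that
\[
D(\sigma r\|\tau r)=\sup_\psi\big\{\E\psi(\sigma r)-\log\E e^{\psi(\tau r)}\big\}
\]
over bounded continuous $\psi$. By bounded pointwise approximation, bounded Lipschitz $\psi$ suffice. The formula shows that the divergence is weakly lower semicontinuous in $\mu$, so it attains a minimum $E^*$ on $\mathcal M$. If $E^*=0$, then $\sigma r$ and $\tau r$ have the same law for some $\mu\in\mathcal M$. In that case $r$ has the law of $(\sigma/\tau)^nr$ for every integer $n$, which forces $r=0$ almost surely.

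Taking $x=x'$ in \eqref{eq:stein} shows that the upper limit in the theorem is at most $E^*$. For the lower limit, fix a real $E<E^*$. For each $\mu\in\mathcal M$, after adding a constant to a nearly optimal $\psi$, there are a bounded Lipschitz $\psi$ and $\beta>0$ with
\begin{equation}
\label{eq:open}
\E\psi(\sigma r)>\beta,\qquad \E e^{\psi(\tau r)}<e^{-E}.
\end{equation}
These conditions are open in $\mu$, so finitely many pairs $(\psi,\beta)$ cover $\mathcal M$. We may thus use one $\beta$ for all $\mu$, and one bound $\Lambda$ on $\sup|\psi|$ and on the Lipschitz constant of $\psi$.

Given $\mu$, take $\psi$ satisfying \eqref{eq:open} and let $U:=\{y:\sum_i\psi(y_i-x_i)\ge0\}$. Chebyshev's inequality gives $P(U^c)\le\Lambda^2/(\beta^2d)$, which is at most $1-p$ for large $d$. With $z:=x'-x$, Markov's inequality gives
\[
Q(U)\le\prod_{i=1}^d\E e^{\psi(z_i+\tau r)}\le\exp(\Lambda\|z\|_1-Ed)\le\exp(\Lambda\varepsilon_d\sqrt d-Ed).
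\]
Since $\varepsilon_d\sqrt d=o(d)$, the lower limit is at least $E$. It remains to let $E\uparrow E^*$. \qed

\subsection{Proof of Proposition~\ref{prop:same}}

Theorem~\ref{thm:indep} gives $E_\kappa\le E_\kappa^*$. For the upper bounds we take $r:=\xi\sqrt{Y/\E Y}$ with $Y\ge0$. This law is admissible if $\E Y^2\le\kappa(\E Y)^2$, and then $E_\kappa^*\le D(\sigma^2Y\|\tau^2Y)$.

First let $Y$ be Gamma with shape $1/(\kappa-1)$, so that $\E Y^2=\kappa(\E Y)^2$. With $a_s:=(1-s)\sigma^2+s\tau^2$,
\[
E_\kappa^*\le\frac{\phi(\sigma^2/\tau^2)}{\kappa-1}=\int_0^1\frac{s\Delta^2}{(\kappa-1)a_s^2}\,ds .
\]
On the other hand, the identity $\phi(t)=\int_0^1\frac{s(t-1)^2}{1-s+st}ds$ and \eqref{eq:twopoint} give
\[
E_\kappa=\int_0^1sJ_s(P^*,Q^*)\,ds=\int_0^1\frac{s\Delta^2}{(\kappa-1)a_s^2+\kappa s(1-s)\Delta^2}\,ds .
\]
Since $a_s^2\ge4s(1-s)\sigma^2\tau^2$, we have $s(1-s)\Delta^2\le a_s^2\sinh^2h$. Comparing the integrands proves the first claim.

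For the limits, put $\lambda:=e^{2|h|}$ and fix $\theta\in(1/\kappa,1)$. In both constructions below, $\E Y$ and $\E Y^2$ tend to $\theta$ as $\lambda\to\infty$, so the law is eventually admissible.

As $h\to\infty$, normalize $\tau=1$. Then $u_-\to0$ and $u_+\to\kappa$, so $q_\sigma\to0$, $q_\tau\to1/\kappa$ and $E_\kappa\to-\log(1-1/\kappa)$. Let $Y=\lambda^{-n}$ with probability $\theta(1-\theta)^n$ for $n\ge0$. Then $E_\kappa^*\le D(Y\|\lambda Y)=-\log(1-\theta)$.

As $h\to-\infty$, normalize $\sigma=1$. Now $q_\sigma\to1/\kappa$ and $q_\tau\to0$. The variance identity $q_\tau(1-q_\tau)(u_+-u_-)^2=(\kappa-1)\lambda^{-2}$ gives $E_\kappa\sim\frac2\kappa\log\lambda$. Put $\zeta:=\lambda^{-2}/\log\lambda$. Let $Y=0$ with probability $1-\theta$, and $Y=\lambda^n$ with probability $\theta(1-\zeta)\zeta^n$ for $n\ge0$. Then $E_\kappa^*\le D(\lambda Y\|Y)=-\theta\log\zeta\sim2\theta\log\lambda$.

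Letting $\theta\downarrow1/\kappa$ proves both limits. \qed

\section{Proofs for log-concave noise}
\label{ap:lc}

We call a law \emph{regular} on a closed solid ellipsoid $K$ if its density is $e^{-V}\mathbf 1_K$, where $V$ is smooth and convex on $\R^d$. Scalar functions act on symmetric matrices through their eigenvalues.

\subsection{Proof of Theorem~\ref{thm:lc}}

Both sides of \eqref{eq:affinity} are unchanged if we exchange $P$ with $Q$, $\alpha$ with $1-\alpha$, and $\rho_i$ with $1/\rho_i$. It therefore suffices to prove it for $\mathcal I=\{i:\rho_i<1\}$.

We may also assume that $P$ and $Q$ are regular on a common ball. To see this, convolve both with $\mathcal N(0,tI)$ and condition them on the ball of radius $n$. The resulting laws are regular. As $n\to\infty$ and then $t\to0$, their densities converge in $L^1$ and their covariances converge. Both sides of \eqref{eq:affinity} are continuous under this convergence.

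The key step is the following pair of entropy bounds.

\begin{lemma}
\label{lem:entropy}
Let $\mu,\nu$ be regular on the same ellipsoid, and let $\varrho_1,\dots,\varrho_d$ be the square roots of the eigenvalues of $\Sigma_\mu^{-1}\Sigma_\nu$. Then
\[
D(\nu\|\mu)\ge\frac12\sum_{i:\varrho_i<1}\phi(\varrho_i),\qquad
D(\mu\|\nu)\ge\frac12\sum_{i:\varrho_i<1}\phi(1/\varrho_i).
\]
\end{lemma}

Write $Z_\alpha:=Z_\alpha(P,Q)$, and let $R$ have density $g_0^{1-\alpha}g_1^\alpha/Z_\alpha$. This law is regular on the same ball, and
\[
-\log Z_\alpha=(1-\alpha)D(R\|P)+\alpha D(R\|Q).
\]
Let $h,v,w\in\R^d$ list, in decreasing order, the logarithms of the singular values of $\Sigma_P^{-1/2}\Sigma_Q^{1/2}$, $\Sigma_P^{-1/2}\Sigma_R^{1/2}$ and $\Sigma_R^{-1/2}\Sigma_Q^{1/2}$, respectively. The entries of $h$ are the numbers $-\log\rho_i$. The first matrix is the product of the other two, so $h$ is majorized by $v+w$ by Horn's inequality \cite{bhatia}.

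Apply the second bound of Lemma~\ref{lem:entropy} to $(\mu,\nu)=(R,P)$, and the first to $(\mu,\nu)=(Q,R)$. Writing $t^+:=\max\{t,0\}$, we get
\begin{equation}
\label{eq:split}
-2\log Z_\alpha\ge\sum_{i=1}^d\Big[(1-\alpha)\phi\big(e^{v_i^+}\big)+\alpha\phi\big(e^{-w_i^+}\big)\Big].
\end{equation}
Define $\Psi(t):=\log(1-\alpha+\alpha e^{-t^+})+\alpha t^+$. It is convex on $[0,\infty)$ with $\Psi(0)=\Psi'(0)=0$, so it is convex and nondecreasing on $\R$. For $a,c\ge0$, the inequality $y-1\ge\log y$ gives
\[
(1-\alpha)\phi(e^a)+\alpha\phi(e^{-c})\ge\log\big((1-\alpha)e^a+\alpha e^{-c}\big)-(1-\alpha)a+\alpha c=\Psi(a+c).
\]
Using \eqref{eq:split}, then monotonicity, and then majorization, we conclude that
\[
-2\log Z_\alpha\ge\sum_i\Psi(v_i+w_i)\ge\sum_i\Psi(h_i)=\sum_{i:\rho_i<1}j_\alpha(\rho_i),
\]
where $j_\alpha(\rho):=\log(1-\alpha+\alpha\rho)-\alpha\log\rho$. This is \eqref{eq:affinity}.

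Next, $j_\alpha(1)=\phi(1)=0$ and
\[
j_\alpha'(\rho)=\frac{\alpha(1-\alpha)}{1+\alpha(\rho-1)}\,\phi'(\rho).
\]
For $b\ge1$ and $0<\rho\le b$, the fraction is at least $\alpha(1-b\alpha)$. Integrating from $1$ gives $j_\alpha(\rho)\ge\alpha(1-b\alpha)\phi(\rho)$ in this range. Hence \eqref{eq:lcW} follows from \eqref{eq:affinity} and Lemma~\ref{lem:chernoff}.

Finally, the case $b=1$ and the symmetry $j_\alpha(\rho)=j_{1-\alpha}(1/\rho)$ give $j_\alpha(\rho)\ge\alpha(1-\alpha)\phi(\min\{\rho,1/\rho\})$ for all $\rho>0$. Thus $W_p\le\mathcal B(E,1)$ with $E:=\frac12\sum_{i\in\mathcal I}\phi(\min\{\rho_i,1/\rho_i\})$. If $W_p\ge1/2$, this forces $\sqrt E\le\sqrt L+\sqrt{\log2}$. Adding the resulting bounds on $E$ for the two choices of $\mathcal I$ proves \eqref{eq:budget}. \qed

\subsection{Proof of Lemma~\ref{lem:entropy}}

We rely on two known results.
\begin{itemize}
\item \emph{Regularity of the Brenier map} \cite{caffarelli,urbas}. Let $\mu,\nu$ have smooth positive densities on a closed ellipsoid $K$. Then some $C^1$ diffeomorphism $S:K\to K$ with a symmetric positive definite Jacobian pushes $\mu$ to $\nu$.
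\item \emph{The moment-map Stein kernel} (\cite{klartag,fathi} and \cite[Theorem~2.5]{letwin}). Let $X$ be regular on $K$, with zero mean and identity covariance. Then there is a bounded, symmetric, positive definite matrix $H=H(X)$ such that $\E[X\psi(X)]=\E[H\nabla\psi(X)]$ for all $\psi\in C^1(K)$. Moreover, $\E\Tr(BHBH)\le2\Tr(B^2)$ for every deterministic symmetric $B$.
\end{itemize}
If $X$ is centered with covariance $\Theta$, apply the second result to $\Theta^{-1/2}X$ and multiply its kernel on both sides by $\Theta^{1/2}$. The new matrix $H$ satisfies the same integration by parts formula for $X$, and
\begin{equation}
\label{eq:kernel}
\E H=\Theta,\qquad \E\Tr(BHBH)\le2\Tr(B\Theta B\Theta)\quad\text{for all symmetric }B.
\end{equation}

Fix $\theta_1,\dots,\theta_d>0$. Relative entropy and the numbers $\varrho_i$ are invariant under a common invertible affine map. We may therefore assume that $X\sim\mu$ is centered, $\Sigma_\mu=\Theta:=\diag(\theta_i)$ and $\Sigma_\nu=\diag(\theta_i\varrho_i^2)$. Let $S$ and $H$ be as above in these coordinates, and let $e^{-V}$ be the density of $\mu$ on $K$.

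We first recall a transport inequality (see \cite{cordero}). By the change of variables formula and the convexity of $V$,
\begin{align*}
D(\nu\|\mu)&=\E\big[V(S(X))-V(X)-\log\det\nabla S(X)\big]\\
&\ge\E\big[\langle\nabla V(X),S(X)-X\rangle-\log\det\nabla S(X)\big].
\end{align*}
Since $S(K)=K$ is convex, the field $(S(y)-y)e^{-V(y)}$ has nonpositive outward flux through $\partial K$. The divergence theorem then gives $\E\langle\nabla V(X),S(X)-X\rangle\ge\E\Tr\nabla S(X)-d$. The same argument applies to $S^{-1}$, which pushes $\nu$ to $\mu$. With $F_1(s):=\phi(s)$ and $F_2(s):=\phi(1/s)$, we obtain
\begin{equation}
\label{eq:transport}
D(\nu\|\mu)\ge\E\Tr F_1(\nabla S(X)),\qquad D(\mu\|\nu)\ge\E\Tr F_2(\nabla S(X)).
\end{equation}
Since $X$ is centered, integration by parts and the Cauchy--Schwarz inequality also give
\begin{equation}
\label{eq:cross}
\E\Tr(H\nabla S(X))=\sum_i\E[X_iS_i(X)]\le\sum_i\theta_i\varrho_i .
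\end{equation}

For $k\in\{1,2\}$ and $t\ge0$, let $m_k(t):=\min_{s>0}\{F_k(s)+ts\}$. The derivative in $s$ changes sign exactly once, and the minimizers are
\[
s_1(t)=\frac1{1+t},\qquad s_2(t)=\frac2{1+\sqrt{1+4t}} .
\]
Each $s_k$ maps $(0,\infty)$ onto $(0,1)$. The function $m_k$ is concave, with $m_k(0)=0$ and $m_k'=s_k$. Let $(a_i,e_i)$ be the eigenvalues and orthonormal eigenvectors of $\nabla S$ at a given point. By the definition of $m_k$ and Jensen's inequality,
\begin{equation}
\label{eq:pointwise}
\Tr F_k(\nabla S)+\Tr(H\nabla S)=\sum_i\big[F_k(a_i)+a_i\langle He_i,e_i\rangle\big]
\ge\sum_im_k(\langle He_i,e_i\rangle)\ge\Tr m_k(H).
\end{equation}
The next lemma bounds the expectation of the right side.

\begin{lemma}
\label{lem:matrix}
If a bounded positive semidefinite random matrix $H$ satisfies \eqref{eq:kernel}, then $\E\Tr m_k(H)\ge\frac12\Tr m_k(2\Theta)$ for $k=1,2$.
\end{lemma}

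Combining \eqref{eq:transport}--\eqref{eq:pointwise} with Lemma~\ref{lem:matrix}, the $k$-th divergence in \eqref{eq:transport} is at least
\[
\frac12\sum_i\big[m_k(2\theta_i)-2\theta_i\varrho_i\big].
\]
This holds for every choice of the $\theta_i$. If $\varrho_i<1$, choose $\theta_i$ with $s_k(2\theta_i)=\varrho_i$, so that the $i$-th bracket equals $F_k(\varrho_i)$. Letting the remaining $\theta_i$ tend to $0$ proves the lemma. \qed

\subsection{Proof of Lemma~\ref{lem:matrix}}

For $t\ge0$, put $M:=I+tH$ and $B:=(I+2t\Theta)^{-1}$. The matrix
\[
(B-M^{-1})M(B-M^{-1})=BMB-2B+M^{-1}
\]
is positive semidefinite, so its product with $H$ has nonnegative trace. Taking expectations and using \eqref{eq:kernel},
\[
\E\Tr\big(H(I+tH)^{-1}\big)\ge2\Tr(\Theta B)-\Tr(\Theta B^2)-2t\Tr(B\Theta B\Theta)=\Tr\big(\Theta(I+2t\Theta)^{-1}\big),
\]
where the equality holds because $B$ and $\Theta$ commute. Integrating over $t\in[0,c]$ gives
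\begin{equation}
\label{eq:logdet}
\E\log\det(I+cH)\ge\tfrac12\log\det(I+2c\Theta)\qquad\text{for all }c>0 .
\end{equation}
Since $m_1(t)=\log(1+t)$, the choice $c=1$ settles $k=1$.

For $k=2$, let $\omega(dc):=\frac1{2\pi}\sqrt{(4-c)/c}\,dc$ be the Marchenko--Pastur law on $(0,4)$. The formula for its Stieltjes transform reads $\int(1+ct)^{-1}\omega(dc)=s_2(t)$. Hence
\[
m_2(t)=\int\frac{\log(1+ct)}{c}\,\omega(dc),
\]
and it remains to integrate \eqref{eq:logdet} against $c^{-1}\omega(dc)$. \qed

\subsection{Proof of Theorem~\ref{thm:gamma}}

Let $P,Q$ be the two laws and let $g$ be the log-concave density of $P$. For $s>0$, define the decreasing rearrangement
\[
g^*(s):=\sup\{t>0:\vol\{g\ge t\}\ge s^d\},\qquad\sup\emptyset:=0 .
\]
For $\theta\in(0,1)$, the set $\{g\ge t_0^{1-\theta}t_1^\theta\}$ contains $(1-\theta)\{g\ge t_0\}+\theta\{g\ge t_1\}$. The Brunn--Minkowski inequality therefore shows that $g^*$ is log-concave. By the bathtub principle,
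\[
M(s):=\max\{P(U):\vol U=s^d\}=d\int_0^st^{d-1}g^*(t)\,dt .
\]

Suppose that $\rho\le1$. Choose $a$ with $M(a)=p$, and a set $U$ of volume $a^d$ with $P(U)=p$. The law $Q$ is the image of $P$ under an affine map that multiplies volumes by $\rho^{-d}$, so $Q(U)\le M(\rho a)$.

Put $\lambda:=G_d^{-1}(p)/a$ and $N(s):=M(s)-G_d(\lambda s)$, so that $N(0)=N(a)=N(\infty)=0$. Almost everywhere, $N'(s)$ has the sign of the concave function
\[
\chi(s):=\log g^*(s)+\lambda s-\log(\lambda^d/d!)\in[-\infty,\infty).
\]
Assume that $N(\rho a)>0$. Then $\chi$ is positive somewhere in $(0,\rho a)$ and negative somewhere in $(\rho a,a)$. By concavity it is negative on $[a,\infty)$, which contradicts $N(a)=N(\infty)$. Thus $Q(U)\le M(\rho a)\le G_d(\rho G_d^{-1}(p))$.

If $\rho>1$, let $p':=G_d(\rho G_d^{-1}(1-p))$. Applying the first case to $(Q,P)$, with ratio $1/\rho$ and confidence $p'$, gives a set $U$ with $Q(U)=p'$ and $P(U)\le1-p$. Its complement shows that $W_p(P,Q)\le1-p'$.

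For the equality case, rescale so that $\delta$ has density $2^{-d}e^{-\|y\|_1}$. The likelihood ratio is a strictly monotone function of $\|y-x\|_1$. This statistic is Gamma with shape $d$, and with scale $\sigma$ under $P$ and $\tau$ under $Q$. By the Neyman--Pearson lemma, the optimal set is an $\ell_1$-ball if $\sigma<\tau$, and the complement of one if $\sigma>\tau$. Its probability under $Q$ is the stated value. \qed

\section{Related work}
\label{ap:related}

\textbf{Input-dependent smoothing. }
The closest results are the $C/d$ bound of \citet{smoothmix}, proved by applying Chebyshev's inequality to a spherical shell, and the Gaussian analysis of \citet{sukenik} through noncentral chi-squared laws. Both assume i.i.d.\ coordinates and a common noise shape. \citet{dual} avoid the obstacle by certifying that the scale is locally constant.

\textbf{Divergences under moment constraints. }
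That product measures separate exponentially fast is classical, and Lemma~\ref{lem:chernoff} and Theorem~\ref{thm:exact} use standard large deviation arguments \cite{pw,de}. \citet{ns} showed that two-point laws minimize relative entropy for given means and variances, by integrating the Hammersley--Chapman--Robbins bound \eqref{eq:hcr}. \citet{nishiyama} extended this to $\alpha$-divergences. Lemma~\ref{lem:coordinate} applies their principle to the squared noise. Our additions are the control of the shift, the finite-dimensional bound, and the comparison with scale families in Proposition~\ref{prop:same}.

\textbf{Log-concave measures. }
The kernel $H$ comes from the work of \citet{klartag} and \citet{fathi}. \citet{ck} proved the bound on $\E\Tr(BHBH)$ for $B=I$, and \citet{letwin} proved it for all $B$. The idea of choosing coordinates adapted to the covariance being tested is also from \cite{letwin}. Using the bound of \cite{ck} and Gaussian tilts, \citet{bm} proved that an isotropic log-concave vector has norm at most $\sqrt d-s$ with probability at most $\exp(-\frac{s^2}4(1+O(s/\sqrt d)))$, and they gave an anisotropic variant. The first bound of Lemma~\ref{lem:entropy} is an entropic estimate of this type. \citet{bx} separate log-concave laws by quadratic sets, with error $\eta$ once their normalized covariances differ by $C\log^2(1/\eta)\sqrt{\log d}$ in Frobenius norm. For a fixed change of scale, this error is only stretched-exponential in $d$. \citet{gp} control covariance determinants by relative entropy. The use of level sets and sign changes in Theorem~\ref{thm:gamma} is a classical technique, see for example \cite{flm}.

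\end{document}
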